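# Sharp Energy–Variance Trade-offs for Neural Wavefunctions with Few Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural wavefunction is a sum of $K$ determinants whose entries depend on one electron and on the unordered set of all electrons. The determinants may be real or complex, and block-diagonal in spin or dense. We ask how large $K$ must be for such a model to approximate every state in three dimensions, both in $H^1$, which controls the energy, and in $H^2$, which controls the variance of the local energy. We answer this exactly for all four models. We first show that too few determinants force zeros that the target need not have. We then introduce a level set condition with a rate for context-dependent scalarizations, and use it to construct approximations that match this obstruction. The answer depends on one integer $m$, equal to $K$, doubled for complex entries and doubled again for dense determinants. If $m=1$, the model is not dense in $H^1$. At squared $H^1$ error $\varepsilon$, the optimal worst-case squared $H^2$ error is $e^{\Theta(1/\varepsilon)}$ if $m=2$, $\Theta(1/\varepsilon)$ if $m=3$, and zero if $m\ge4$. Permutation-equivariant networks attain these bounds. For beryllium-like ions of large nuclear charge, one real dense determinant comes within any $\varepsilon$ of the ground state energy, but only with variance exponential in $1/\varepsilon$.

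## 1 Introduction

Variational Monte Carlo trains a neural network to represent the ground state of a many-electron system. Its loss is the mean of the local energy. The variance of the local energy measures the noise in this loss, and it vanishes at an exact eigenfunction.

Most architectures enforce antisymmetry through *determinant models*. A permutation-equivariant network maps each electron, in the context of the others, to one row of each of $K$ matrices, and the determinants are added. FermiNet (Pfau et al., 2020) and PauliNet (Hermann et al., 2020) were introduced with real matrices that are block-diagonal in spin. The Psiformer (von Glehn et al., 2023) uses real dense matrices.

Pfau et al. (2020, Appendix B) asked how many determinants are necessary. They showed that one suffices if discontinuous entries are allowed, but networks are continuous. Carleo and Rossi (2026) argued that the question belongs in the Sobolev norms that govern the energy and its variance. We study it in that form.

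> **How many determinants with continuous context-dependent entries are needed to approximate every fermionic state in energy and in variance, and what is lost by using fewer?**

We determine both numbers for each of the four models. The table holds as soon as there are four electrons of each spin. Two of each spin suffice for every count except the $H^2$ count in the first row.

| Model | $\kappa$ | Least $K$ dense in $H^1$ | Least $K$ dense in $H^2$ |
|---|---|---|---|
| real, block | 1 | 2 | 4 |
| complex, block | 2 | 1 | 2 |
| real, dense | 2 | 1 | 2 |
| complex, dense | 4 | 1 | 1 |

When $K$ reaches the first threshold but not the second, convergence in $H^1$ can force divergence in $H^2$. We find the sharp rate of this divergence. It depends only on $m=\kappa K$.

Our level set condition is analogous to one in the work of Furuya, Nelsen and Cole (2026) on measure-to-measure operators. They assign to each token a context-dependent scalar, and require shrinking neighborhoods of its level sets to have vanishing mass. An in-context map built from this scalar then reproduces the target, up to an error confined to a thin transition region. Their theorem does not apply here, because a configuration of electrons is an atomic measure. Our condition is posed in configuration space, where the exceptional event is that electrons share a level set. We measure its mass with $|\psi|^2$ and ask how fast that mass vanishes. The best possible exponent decides the whole problem.

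**Related work.** Hutter (2020) studied representation by one determinant, with entries that may be discontinuous in dimension above one. Chen and Lu (2023), Ye et al. (2024) and Fu (2026) obtained continuous representations and uniform approximations from Vandermonde determinants of linear projections. In three dimensions, the number they use grows at least linearly in the number $N$ of electrons. Huang et al. (2023) proved exponential lower bounds for exact representation with polynomial entries. Dym et al. (2024) proved topological obstructions to continuous sorting.

The closest work is that of Carleo and Rossi (2026). They show that one fixed complex determinant times a symmetric function is dense in $H^1$, and that at most two such terms are needed in $H^2$. Their proof removes the zeros of the determinants with a logarithmic cutoff. This gives the upper bounds in the second row of the table, and the upper bounds in the first row are their argument with other projections. Their theorem does not decide whether two terms are necessary in $H^2$, and it does not treat dense determinants with context-dependent entries.

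It is classical that one real product of spin determinants can have too many nodal cells (Bressanini et al., 2002; Mitas, 2006). Our case $m=1$ is a version of that observation. Lin et al. (2023) found numerically that dense determinants outperform block ones. Detecting an obstruction on generic low-dimensional slices is familiar from the theory of Sobolev maps (Bethuel, 1991).

**Contributions.**

- **(C1) Obstructions caused by rotating pairs.** We prove lower bounds for every model with $m\le3$, for arbitrary continuous entries (Proposition 2.4). The same argument shows that the count "at most two" of Carleo and Rossi is exactly two (Remark 2.6).
- **(C2) Optimal approximation under a level set condition.** A level set condition with a rate (Assumption 3.1) yields matching upper bounds (Theorems 3.3 and 3.4). In particular, one complex dense determinant, or two real ones, suffice in $H^2$ for every $N$.
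- **(C3) Consequences for neural wavefunctions.** The bounds hold for equivariant networks (Theorem 4.2). They translate into bounds on the variance, and the exponential lower bound occurs for Coulomb ground states (Theorem 4.3).

**Notation.** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $N=N_\uparrow+N_\downarrow\ge2$. A configuration is $X=(x_1,\dots,x_N)\in\mathbb R^{3N}$, where the first $N_\uparrow$ electrons have spin up. The group $G=S_{N_\uparrow}\times S_{N_\downarrow}$ permutes electrons of equal spin, and $P_\sigma$ is the corresponding permutation matrix on $\mathbb F^N$. The spinless case is $N_\downarrow=0$.

A function $\psi\colon\mathbb R^{3N}\to\mathbb F$ is *antisymmetric* if $\psi(\sigma X)=\operatorname{sgn}(\sigma)\psi(X)$ for all $\sigma\in G$. We write $\mathcal H^s$ and $\mathcal D$ for the antisymmetric functions in $H^s$ and in $C_c^\infty$. Antisymmetrization is bounded on $H^s$, so $\mathcal D$ is dense in $\mathcal H^s$. Positive constants $c,C$ may change between lines and never depend on $\varepsilon$.

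## 2 The determinant approximation problem

This section defines the models and the quantity to be estimated, and then presents the obstruction.

### 2.1 Determinant models

**Definition 2.1 (Determinant model).** An *orbital matrix* is a continuous map $\Phi\colon\mathbb R^{3N}\to\mathbb F^{N\times N}$ such that
$$\Phi(\sigma X)=P_\sigma\Phi(X)\quad\text{for all }\sigma\in G.$$
It is *block* if $\Phi_{ij}=0$ whenever $i$ and $j$ have opposite spins. The *dense model* with $K$ determinants consists of all sums $\Psi=\sum_{k=1}^K\det\Phi^k$ that lie in $\mathcal H^2$. The *block model* allows only block orbital matrices. The *order* of a model $\mathcal A$ is $m=\kappa K$, with $\kappa$ as in the table.

Thus row $i$ depends on $x_i$, on its spin, and on the empirical measures of the two spin populations. Coefficients and symmetric Jastrow factors can be absorbed into one column.

For $\psi\in\mathcal H^2$, define
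$$\mathcal R_{\mathcal A}(\psi,\varepsilon)=\inf\bigl\{\|\Psi-\psi\|_{H^2}^2:\ \Psi\in\mathcal A,\ \|\Psi-\psi\|_{H^1}^2<\varepsilon\bigr\},$$
with $\inf\emptyset=\infty$. The model is dense in $\mathcal H^1$ exactly when $\mathcal R_{\mathcal A}$ is always finite. It is dense in $\mathcal H^2$ exactly when $\mathcal R_{\mathcal A}$ is always zero.

**Example 2.2 (Variational Monte Carlo).** A Coulomb Hamiltonian
$$\mathsf H=-\frac12\Delta-\sum_{i,I}\frac{Z_I}{|x_i-R_I|}+\sum_{i<j}\frac1{|x_i-x_j|}$$
is self-adjoint with domain $\mathcal H^2$ and form domain $\mathcal H^1$ (Kato, 1951). For nonzero $\Psi\in\mathcal H^2$, set
$$E(\Psi)=\frac{\langle\Psi,\mathsf H\Psi\rangle}{\|\Psi\|_2^2},\qquad \operatorname{Var}(\Psi)=\frac{\|(\mathsf H-E(\Psi))\Psi\|_2^2}{\|\Psi\|_2^2}.$$
These are the mean and variance of the local energy $\mathsf H\Psi/\Psi$ under the density proportional to $|\Psi|^2$. Its average over $n$ independent samples has mean squared error $\operatorname{Var}(\Psi)/n$.

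### 2.2 Obstructions caused by rotating pairs

Let $M_1=S^1$, $M_2=S^2$ and $M_3=S^2\times S^1$, where $S^1$ is the equator of $S^2\subset\mathbb R^3$.

**Definition 2.3 (Probe).** Assign to each sphere factor of $M_m$ one pair of up electrons and one pair of down electrons, with all pairs disjoint. A parameter $z$ lists a center $p\in\mathbb R^3$ and a matrix $A\in\mathbb R^{3\times3}$ for each pair, and a position for each remaining electron. The *$m$-probe* $\Gamma_z\colon M_m\to\mathbb R^{3N}$ places each pair at $p\pm Av$, where $v$ is the variable of its sphere factor.

Replacing $v$ by $-v$ exchanges the electrons within two pairs. This permutation is even, so antisymmetry alone forces no zero on a probe. A model of order $m$ nevertheless vanishes somewhere on every $m$-probe, and this has the following cost.

**Proposition 2.4.** Let $\mathcal A$ have order $m\le3$. Let $\psi\in\mathcal H^2$ be continuous and nowhere zero near the image of some $m$-probe. Then there is $c>0$ such that, for all small $\varepsilon$,
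$$\mathcal R_{\mathcal A}(\psi,\varepsilon)\ \ge\ \begin{cases}\infty,&m=1,\\ e^{c/\varepsilon},&m=2,\\ c/\varepsilon,&m=3.\end{cases}$$
A real such $\psi\in\mathcal D$ exists if $N_\uparrow,N_\downarrow\ge2$ when $m\le2$, and if $N_\uparrow,N_\downarrow\ge4$ when $m=3$. For one real dense determinant, both pairs may have the same spin, so the conclusion also holds for $N\ge4$ spinless particles.

The proof is in Appendix A.

**Example 2.5 (Four electrons).** Let $N_\uparrow=N_\downarrow=2$ and
$$\psi(X)=(x_1-x_2)\cdot(x_3-x_4)\,e^{-|X|^2}.$$
On the probe $v\mapsto(v,-v,v,-v)$, this function equals $4e^{-4}$. Hence it is not an $H^2$ limit of single real determinants, whatever continuous entries they have.

**Remark 2.6 (Fixed determinants).** Let $N_\uparrow\ge2$, and fix any continuous antisymmetric $D\colon\mathbb R^{3N}\to\mathbb C$. The products $fD\in\mathcal H^2$ with $f$ continuous and symmetric are not dense in $\mathcal H^2$; see Appendix A.3. So the bound of two in Theorem 1 of Carleo and Rossi (2026) is optimal for every $N\ge2$.

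## 3 Optimal approximation by determinant models

This section shows that the rates in Proposition 2.4 are attained.

### 3.1 A level set condition with a rate

A *scalarization* is a smooth map $t\colon\mathbb R^{3N}\to\mathbb F^N$ with $t(\sigma X)=P_\sigma t(X)$. It gives each electron a context-dependent number $t_i(X)$. Its *tie set* depends on the model:
$$T(t)=\begin{cases}\{X: t_i=t_j\text{ for some }i\ne j\text{ of equal spin}\}&\text{(block)},\\ \{X: t_1,\dots,t_N\text{ take at most }N-2\text{ distinct values}\}&\text{(dense)}.\end{cases}$$
In the dense case, a single tie is not exceptional. Given scalarizations $t^1,\dots,t^K$, put
$$T=\bigcap_{k=1}^KT(t^k),\qquad T_r=\{X:\operatorname{dist}(X,T)<r\}.$$
The set $T$ is closed and $G$-invariant.

**Assumption 3.1 (Level set condition with exponent $\ell$).** The set $T$ is Lebesgue-null, and there is $L\ge\|\psi\|_{H^2}^2$ such that
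$$\int_{T_r}|\psi|^2\le Lr^{\ell}\quad\text{and}\quad\int_{T_r}|\nabla\psi|^2\le Lr^{\ell/2}\qquad\text{for }0<r\le1.$$

**Example 3.2 (Linear scalarizations).** Let $t^k_i=v_k\cdot x_i$, with no complex conjugation. For $\mathbb F=\mathbb R$, take $v_1,v_2,v_3$ to be the standard basis $e_1,e_2,e_3$, and $v_4=e_1+e_2+e_3$. For $\mathbb F=\mathbb C$, take $v_1=e_1+\mathrm ie_2$ and $v_2=e_2+\mathrm ie_3$. Any further $v_k$ are arbitrary. Let $m$ be the order of the model.

1. If $m\in\{2,3\}$, every $\psi\in\mathcal H^2$ satisfies Assumption 3.1 with $\ell=m$ and $L=C\|\psi\|_{H^2}^2$, where $C$ depends only on $N$.
2. If $m\ge4$, every $\psi\in\mathcal D$ satisfies it with $\ell=4$.

Appendix B.1 proves both claims.

### 3.2 Main result

**Theorem 3.3.** Let $\psi\in\mathcal H^2$ and $t^1,\dots,t^K$ satisfy Assumption 3.1 for the model $\mathcal A$. Then, for $0<\varepsilon\le L$ and a constant $C$ depending only on $N$,
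$$\mathcal R_{\mathcal A}(\psi,\varepsilon)\ \le\ \begin{cases}Le^{CL/\varepsilon},&\ell=2,\\ CL^2/\varepsilon,&\ell=3,\\ 0,&\ell=4.\end{cases}$$
The bounds remain true if only smooth, compactly supported orbital matrices are allowed.

*Sketch of proof.* Consider one dense determinant. Fill $N-1$ columns with the powers $1,t_i,\dots,t_i^{N-2}$. These columns stay independent when two electrons share a level set, so their cofactor vector $\gamma$ is nonzero outside $T$. If $\psi$ vanishes near $T$, the context-dependent column $\psi\bar\gamma/|\gamma|^2$ completes an orbital matrix with determinant exactly $\psi$.

It remains to cut $\psi$ off near $T$. A cutoff of width $r$ costs $r^{\ell-2}$ in squared $H^1$ norm and $r^{\ell-4}$ in squared $H^2$ norm. When one of these exponents is zero, averaging over $J$ dyadic widths gains a factor $1/J$. Appendix B.2 gives the details. ∎

Combining the upper and lower bounds answers the question of Section 1.

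**Theorem 3.4.** Let $\mathcal A$ have order $m$. Let $N_\uparrow,N_\downarrow\ge2$, and let $N_\uparrow,N_\downarrow\ge4$ if $m=3$. For all small $\varepsilon$,
$$\sup_{\|\psi\|_{H^2}\le1}\mathcal R_{\mathcal A}(\psi,\varepsilon)=\begin{cases}\infty,&m=1,\\ e^{\Theta(1/\varepsilon)},&m=2,\\ \Theta(1/\varepsilon),&m=3,\\ 0,&m\ge4,\end{cases}$$
with constants depending only on $N$. In particular, $\mathcal A$ is dense in $\mathcal H^1$ if and only if $m\ge2$, and dense in $\mathcal H^2$ if and only if $m\ge4$. The upper bounds hold for all $N_\uparrow,N_\downarrow$.

*Proof.* The lower bounds are Proposition 2.4, applied to a normalized target. For $m\in\{2,3\}$, the upper bounds follow from Theorem 3.3 and Example 3.2(1). For $m\ge4$, Theorem 3.3 and Example 3.2(2) show that the $H^2$ closure of $\mathcal A$ contains $\mathcal D$. It therefore equals $\mathcal H^2$. ∎

**Remark 3.5 (The exponent is optimal).** For the targets of Proposition 2.4, no scalarizations satisfy Assumption 3.1 with exponent $m+1$, however they depend on the context. Otherwise Theorem 3.3 would contradict that proposition.

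## 4 Applications to neural wavefunctions

We now pass from general orbital matrices to networks, and from Sobolev norms to energy and variance.

### 4.1 Equivariant networks

Let $\iota\colon\mathbb R^3\to(-1,1)^3$ apply $\tanh$ to each coordinate. Let $g(x)=\exp(-\sqrt{1+|x|^2})$ be a fixed envelope.

**Definition 4.1 (Network orbitals).** A *network orbital matrix* has, for an electron $i$ of spin $s$, the row
$$g(x_i)\,\rho^{s}\Bigl(\iota(x_i),\ \sum_{j\text{ up}}h(\iota(x_j)),\ \sum_{j\text{ down}}h(\iota(x_j))\Bigr),$$
where $h,\rho^\uparrow,\rho^\downarrow$ are tanh networks with one hidden layer. In the block model, the entries outside the blocks are zero. Complex entries are given by their real and imaginary parts.

**Theorem 4.2.** Theorem 3.4 remains true when only network orbital matrices are allowed.

The proof is in Appendix C.1. The lower bounds use nothing about the network except continuity and equivariance. They apply equally to FermiNet and the Psiformer, at any width and depth.

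### 4.2 Coulomb ground states

Suppose that the bottom of the spectrum of $\mathsf H$ on antisymmetric functions is a simple isolated eigenvalue $E_0$. The least variance compatible with energy error $\varepsilon$ is
$$\mathcal V_{\mathcal A}(\varepsilon)=\inf\{\operatorname{Var}(\Psi):\ \Psi\in\mathcal A\setminus\{0\},\ E(\Psi)<E_0+\varepsilon\}.$$

**Theorem 4.3.** Let $\mathcal A$ have order $m$. The following hold for all small $\varepsilon$, with constants depending on $\mathsf H$.

1. For every such Coulomb Hamiltonian, $\mathcal V_{\mathcal A}(\varepsilon)$ is at most $e^{C/\varepsilon}$ if $m=2$, at most $C/\varepsilon$ if $m=3$, and zero if $m\ge4$.
2. Let $N_\uparrow=N_\downarrow=2$, with one nucleus of sufficiently large charge $Z$. Then $E_0$ is simple and isolated. If $m=1$, no $\Psi\in\mathcal A$ has energy below $E_0+\varepsilon$. If $m=2$, then
$$e^{c/\varepsilon}\le\mathcal V_{\mathcal A}(\varepsilon)\le e^{C/\varepsilon}.$$

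Both statements also hold for network orbitals.

The proof is in Appendices C.2 and C.3. For these ions, every sequence of single real dense determinants whose energies converge to $E_0$ has diverging variance. The same is true for one complex block determinant, which includes the one-determinant ansatz of Carleo and Rossi. In both cases a second determinant lets the energy error and the variance vanish together.

**Remark 4.4 (Neutral beryllium).** A simple ground state of a four-electron atom is rotation invariant, so it is constant on the probe $v\mapsto(v,-v,2v,-2v)$. The lower bounds hold whenever this one constant is nonzero. Bressanini et al. (2002) used configurations of two opposite pairs to study the nodal cells of beryllium. We prove nonvanishing, after rescaling the probe, only for large $Z$, and make no claim for $Z=4$.

## 5 Conclusion

We determined the number of determinants needed for density in $H^1$ and in $H^2$, for real and complex, block and dense models. We also found the sharp price of using fewer. Each regime is decided by how thin the tie set of a scalarization can be made. Dense determinants need half as many terms as block ones because one context-dependent column absorbs every single tie.

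Several questions remain. Our lower bound for $m=3$ is proved for smooth targets, and we have not verified it for a Coulomb ground state. We give no bound on network size or on the growth of the constants with $N$. Pfaffian models are not covered. Finally, the variance bound concerns the plain Monte Carlo estimator, and the effect of clipping the local energy is open.

**AI use statement.** This paper, including its proofs, was written by an AI system.

## A Proofs of results in Section 2

### A.1 Two lemmas on probes

**Lemma A.1 (Forced zeros).** If $\mathcal A$ has order $m\le3$, every $\Psi\in\mathcal A$ vanishes somewhere on every $m$-probe.

*Proof.* Suppose first that $\mathcal A$ is a block model. Then $\Psi=\sum_kD_k^\uparrow D_k^\downarrow$, where $D_k^\uparrow$ is the determinant of the up block. It is antisymmetric in the up electrons and symmetric in the down electrons. Hence the continuous map
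$$f=(D_k^\uparrow\circ\Gamma_z)_{k\le K}\colon M_m\to\mathbb F^K\cong\mathbb R^m$$
is odd in each sphere variable. It suffices to find a zero of $f$.

For $m\le2$, the Borsuk–Ulam theorem gives one. For $m=3$, we use the argument of Hopf (1941). The map $f$ is a section of $\xi\oplus\xi\oplus\xi$ over $\mathbb{RP}^2\times\mathbb{RP}^1$, where $\xi$ is the tensor product of the two tautological line bundles. The mod 2 cohomology ring of the base is $\mathbb Z_2[a,b]/(a^3,b^2)$. The top Stiefel–Whitney class of the bundle is $(a+b)^3=a^2b\ne0$, so every section has a zero (Milnor and Stasheff, 1974, §4).

The only other model of order at most three is one real dense determinant, with $m=2$. Suppose that $\Phi(\Gamma_z(v))$ is invertible for all $v\in S^2$. Replace the two rows of each pair by their difference and their sum. This gives a basis $r_1(v),\dots,r_N(v)$ of $\mathbb R^N$, continuous in $v$, in which two vectors are odd and the others are even.

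The lines spanned by these vectors split the trivial bundle $\mathbb{RP}^2\times\mathbb R^N$. An even vector spans a trivial line bundle. An odd vector spans a copy of the tautological bundle, through the map $sv\mapsto s\,r_i(v)$. The Whitney product formula now gives $1=(1+a)^2=1+a^2$ in $\mathbb Z_2[a]/(a^3)$, which is false. This argument is unchanged if both pairs have the same spin. ∎

Put $a_1(\Lambda)=1$, $a_2(\Lambda)=\log\Lambda$ and $a_3(\Lambda)=\Lambda$.

**Lemma A.2 (Cost of an error on every probe).** Let $B$ be a closed ball of parameters with positive radius. Let $u\in H^2(\mathbb R^{3N})$, possibly vector-valued, be continuous near $\bigcup_{z\in B}\Gamma_z(M_m)$. Suppose that $\max|u\circ\Gamma_z|\ge\delta$ for every $z\in B$. Then
$$c\delta^2\le a_m(\Lambda)\|u\|_{H^1}^2+\Lambda^{m-4}\|u\|_{H^2}^2\qquad\text{for all }\Lambda\ge2,\tag{A.1}$$
where $c>0$ does not depend on $u$, $\delta$ or $\Lambda$.

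*Proof.* Mollification does not increase Sobolev norms, and it converges uniformly on the compact union of the probes. We may therefore assume that $u$ is smooth.

For $f\in C_c^\infty(\mathbb R^m)$, bound $\|f\|_\infty$ by $C\int|\hat f|$ and split the integral at $|\zeta|=\Lambda$. We have
$$\int_{|\zeta|\le\Lambda}\frac{d\zeta}{1+|\zeta|^2}\le Ca_m(\Lambda),\qquad\int_{|\zeta|>\Lambda}\frac{d\zeta}{|\zeta|^4}\le C\Lambda^{m-4}.$$
The Cauchy–Schwarz inequality gives
$$\|f\|_\infty^2\le C\bigl(a_m(\Lambda)\|f\|_{H^1}^2+\Lambda^{m-4}\|f\|_{H^2}^2\bigr).\tag{A.2}$$
For $m=2$ and $m=3$, these are the inequalities of Brezis and Gallouët (1980) and Agmon (1965). A finite partition of unity extends (A.2) to smooth functions on $M_m$.

For fixed $w\in M_m$, the map $Q_w\colon z\mapsto\Gamma_z(w)$ is linear. Since the sphere variables are unit vectors, $Q_wQ_w^{\mathsf T}$ is diagonal. Its entries are $2$ for paired electrons and $1$ for the others. So $Q_w$ is onto, with Jacobian at least one, and its fibers meet $B$ in sets of bounded volume. For every measurable $F\ge0$, it follows that
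$$\int_BF(\Gamma_z(w))\,dz\le C\int_{\mathbb R^{3N}}F,$$
uniformly in $w$. The first two derivatives of $\Gamma_z$ on $M_m$ are bounded uniformly in $z\in B$. By the chain rule and Fubini's theorem,
$$\int_B\|u\circ\Gamma_z\|_{H^k(M_m)}^2\,dz\le C\|u\|_{H^k}^2\qquad(k=1,2).$$
Apply (A.2) to $f=u\circ\Gamma_z$ and integrate over $z\in B$. ∎

### A.2 Proof of Proposition 2.4

By continuity and compactness, there are a parameter ball $B$ and $\delta>0$ such that $|\psi|\ge\delta$ on $\Gamma_z(M_m)$ for all $z\in B$. Let $\Psi\in\mathcal A$ and $u=\Psi-\psi$, with $\|u\|_{H^1}^2<\varepsilon$. By Lemma A.1, $u$ satisfies the hypothesis of Lemma A.2. Thus, for some $c_0>0$ independent of $\Psi$,
$$c_0\le a_m(\Lambda)\,\varepsilon+\Lambda^{m-4}\|u\|_{H^2}^2\qquad\text{for all }\Lambda\ge2.$$

- If $m=1$, let $\Lambda\to\infty$. No such $\Psi$ exists when $\varepsilon<c_0$.
- If $m=2$, take $\Lambda=e^{c_0/(2\varepsilon)}$. Then $\|u\|_{H^2}^2\ge\frac{c_0}2e^{c_0/\varepsilon}$.
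- If $m=3$, take $\Lambda=c_0/(2\varepsilon)$. Then $\|u\|_{H^2}^2\ge c_0^2/(4\varepsilon)$.

It remains to construct a target. Take every matrix $A$ to be the identity. Place the centers and the unpaired electrons at mutual distances at least $10$, and let $\Sigma$ be the image of this probe.

Suppose that $\sigma\Sigma$ meets $\Sigma$. By the separation, $\sigma$ preserves each pair and fixes every unpaired electron. On $\Sigma$, the two pairs of a sphere factor have the same nonzero difference vector. So $\sigma$ exchanges both or neither, and $\sigma$ is even.

We may therefore choose $\beta\in C_c^\infty$ that is nonnegative, positive on $\Sigma$, and zero on $\sigma\Sigma$ for every odd $\sigma$. Then $\psi(X)=\sum_{\sigma\in G}\operatorname{sgn}(\sigma)\beta(\sigma X)$ lies in $\mathcal D$ and is positive on $\Sigma$. ∎

### A.3 Proof of Remark 2.6

Let $S^2$ move only the pair $\{1,2\}$. The proof of Lemma A.2 applies to these maps $\Gamma_z$ without change. Choose a separated parameter as above, with image $\Sigma$. Choose $\beta\in C_c^\infty$ equal to one on $\Sigma$ and to zero on $\sigma\Sigma$ for $\sigma\notin\{\mathrm{id},(12)\}$.

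Antisymmetrizing $\beta(X)(x_1-x_2)$ gives a vector $(\psi_1,\psi_2,\psi_3)\in\mathcal D^3$. At $\Gamma_z(v)$ it equals a fixed nonzero multiple of $v$. Its length is therefore at least some $\delta>0$ on all nearby probes.

On each probe, $D\circ\Gamma_z\colon S^2\to\mathbb C$ is odd, so it has a zero. For any continuous $f_j$ with $f_jD\in\mathcal H^2$, Lemma A.2 thus applies to $u=(f_jD-\psi_j)_{j\le3}$. Taking $\Lambda=2$ bounds $\|u\|_{H^2}$ below by a positive constant. Hence some $\psi_j$ cannot be approximated. ∎

## B Proofs of results in Section 3

### B.1 Proof of Example 3.2

For a pair $\{i,j\}$, let $w\in\mathbb R^N$ have entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere. A tie of this pair in direction $v$ is the vanishing of the linear form $v\otimes w$. The vectors $w$ of two different pairs are linearly independent. The set $T$ is a finite union of linear subspaces, so it is null. We compute their real codimensions.

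- *Dense models.* Membership in $T(t^k)$ requires ties of two different pairs. One real direction gives codimension two. The two directions $e_1,e_2$ give codimension four, and so does the single direction $e_1+\mathrm ie_2$.
- *Real block models.* The forms $e_k\otimes w_k$ with $k\le3$ are independent, so the codimension is $K$ for $K\le3$. The form $v_4\otimes w_4$ lies in their span only if all four pairs coincide. In that case the subspace is a collision set $\{x_i=x_j\}$ of equal spins.
- *Complex block models.* For $K=1$, the codimension is two. For $K=2$, the forms are $e_1\otimes w_1$, $e_2\otimes w_1$, $e_2\otimes w_2$ and $e_3\otimes w_2$. They are independent unless the pairs coincide, which again gives a collision set.

Further scalarizations only shrink $T$. It suffices to verify the estimates for one subspace at a time.

Let $m\in\{2,3\}$. Use orthogonal coordinates $(y,y')$, where $y\in\mathbb R^m$ is normal to the subspace. The embeddings $H^2(\mathbb R^m)\subset L^\infty$ and $H^1(\mathbb R^m)\subset L^4$ give, for almost every $y'$,
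$$\int_{|y|<r}|\psi|^2dy\le Cr^m\|\psi(\cdot,y')\|_{H^2}^2,\qquad\int_{|y|<r}|\nabla\psi|^2dy\le Cr^{m/2}\|\nabla\psi(\cdot,y')\|_{H^1}^2.$$
Integrating in $y'$ proves claim 1.

Now let $m\ge4$ and $\psi\in\mathcal D$. Near a subspace of codimension four, both integrals in Assumption 3.1 are $O(r^4)$. On a collision set of equal spins, which has codimension three, $\psi$ vanishes. So $|\psi|\le Cr$ in its $r$-neighborhood, and the two integrals are $O(r^5)$ and $O(r^3)$. This proves claim 2. ∎

### B.2 Proof of Theorem 3.3

**Step 1 (Represent functions supported away from the ties).** Let $f\in\mathcal D$ have support disjoint from $T$. We show that $f\in\mathcal A$.

For a dense model, let $V^k(X)$ be the $N\times(N-1)$ matrix with entries $(t^k_i)^{j-1}$. Define its cofactor vector $\gamma^k(X)\in\mathbb F^N$ by
$$\det[\,b\mid V^k\,]=\sum_i\gamma_i^kb_i\quad\text{for all }b\in\mathbb F^N.$$
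The rank of $V^k$ is the smaller of $N-1$ and the number of distinct values $t_i^k$. So $\gamma^k$ vanishes exactly on $T(t^k)$. Since $V^k(\sigma X)=P_\sigma V^k(X)$, we also have
$$\gamma^k(\sigma X)=\operatorname{sgn}(\sigma)P_\sigma\gamma^k(X).$$
The function $S=\sum_k|\gamma^k|^2$ is smooth, $G$-invariant and positive outside $T$. Put $b^k=f\,\overline{\gamma^k}/S$, extended by zero. It is smooth. The signs from $f$ and $\gamma^k$ cancel, so $b^k(\sigma X)=P_\sigma b^k(X)$. Thus $\Phi^k=[\,b^k\mid V^k\,]$ is an orbital matrix, and
$$\sum_k\det\Phi^k=f\sum_k|\gamma^k|^2/S=f.$$

For a block model, we use the formula of Carleo and Rossi (2026). Let $V^k$ be block-diagonal, with the square Vandermonde matrices of the up and down values of $t^k$ as its blocks. Then $D^k=\det V^k$ vanishes exactly on $T(t^k)$. Multiply the first column of $V^k$ by the smooth invariant function $f\,\overline{D^k}/\sum_j|D^j|^2$. The resulting determinants sum to $f$.

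In both cases, multiply the other columns by an invariant bump function equal to one on the support of $f$. This makes the matrices compactly supported and leaves their determinants unchanged.

**Step 2 (Reduce to a cutoff estimate).** Let $\chi$ be smooth and $G$-invariant. Suppose that it is bounded together with its derivatives, and equals one on some $T_r$. Choose $\psi_n\in\mathcal D$ converging to $\psi$ in $H^2$. By Step 1, $(1-\chi)\psi_n\in\mathcal A$, and these functions converge to $(1-\chi)\psi$ in $H^2$. Hence
$$\|\chi\psi\|_{H^1}^2<\varepsilon\quad\Longrightarrow\quad\mathcal R_{\mathcal A}(\psi,\varepsilon)\le\|\chi\psi\|_{H^2}^2.\tag{B.1}$$

**Step 3 (Cut off at one scale).** For $0<r\le1$, let $\eta_r$ be the indicator of $T_{3r/4}$, convolved with a radial mollifier of radius $r/8$. It is $G$-invariant, equals one on $T_{r/2}$, and is supported in $T_r$. It satisfies $|\nabla^k\eta_r|\le Cr^{-k}$ for $k\le2$. Since $\ell\le4$, the product rule and Assumption 3.1 give
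$$\begin{aligned}\|\eta_r\psi\|_{H^1}^2&\le CL\,(r^{\ell-2}+r^{\ell/2})\le CLr^{\ell-2},\\ \|\eta_r\psi\|_{H^2}^2&\le CL\,(r^{\ell-4}+r^{\ell/2-2}+1)\le CLr^{\ell-4}.\end{aligned}\tag{B.2}$$
For $\ell=3$, take $r=\varepsilon/(2CL)$ with $C\ge1$, and apply (B.1) to $\chi=\eta_r$. This proves that case.

**Step 4 (Average over scales).** Put $r_j=2^{-j}$ and
$$\chi_J=\frac1J\sum_{j=J+1}^{2J}\eta_{r_j}.$$
This function is admissible in Step 2. It takes values in $[0,1]$ and is supported in $T_{r_J}$. The derivatives of its summands are supported in the disjoint shells $T_{r_j}\setminus T_{r_j/2}$.

If $\ell=2$, this disjointness gives
$$\|\chi_J\psi\|_{H^1}^2\le C\|\psi\|_{H^1(T_{r_J})}^2+\frac C{J^2}\sum_{j=J+1}^{2J}r_j^{-2}\int_{T_{r_j}}|\psi|^2\le CL\Bigl(2^{-J}+\frac1J\Bigr)\le\frac{CL}J.$$
By (B.2) and the triangle inequality, $\|\chi_J\psi\|_{H^2}^2\le CL\,16^J$. Take $J=\lfloor CL/\varepsilon\rfloor+1$ and apply (B.1).

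If $\ell=4$, the same computation for two derivatives gives
$$\|\chi_J\psi\|_{H^2}^2\le C\|\psi\|_{H^2(T_{r_J})}^2+\frac C{J^2}\sum_{j=J+1}^{2J}\int_{T_{r_j}}\bigl(r_j^{-4}|\psi|^2+r_j^{-2}|\nabla\psi|^2\bigr).$$
The second term is at most $CL/J$. The first tends to zero as $J\to\infty$, because $T$ is closed and null. By (B.1), $\mathcal R_{\mathcal A}(\psi,\varepsilon)=0$. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 4.2

The determinant of a network orbital matrix is $\prod_ig(x_i)$ times a bounded smooth function with bounded derivatives. It lies in $\mathcal H^2$, so the lower bounds apply.

For the upper bounds, let $\Phi$ be a smooth, compactly supported orbital matrix. It suffices to approximate $\det\Phi$ in $H^2$. As in Furuya et al. (2026), we first move the inputs to a cube. Write $y_i=\iota(x_i)$, and define $\widetilde\Phi(Y)$ by dividing row $i$ of $\Phi(X)$ by $g(x_i)$. This matrix extends by zero to a smooth equivariant function on $[-1,1]^{3N}$. Approximate it in $C^2$ by a polynomial matrix, and average over $G$ to restore equivariance. Zero blocks can be kept zero.

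Row $i$ of this polynomial matrix is symmetric in the other electrons of each spin. Symmetric polynomials in vector variables are generated by power sums (Weyl, 1946, Chapter II). A power sum over the other electrons is the full power sum minus the term of $y_i$. So the row equals
$$\rho^s\Bigl(y_i,\sum_{j\text{ up}}h(y_j),\sum_{j\text{ down}}h(y_j)\Bigr)$$
for a vector $h$ of monomials and a polynomial map $\rho^s$. By equivariance, one $\rho^s$ serves all electrons of spin $s$.

Tanh networks with one hidden layer approximate smooth functions in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1). Replacing $h$ and $\rho^s$ by such networks gives matrices $\widetilde\Phi_n\to\widetilde\Phi$ in $C^2([-1,1]^{3N})$. The derivatives of $\iota$ are bounded. Hence $\det\widetilde\Phi_n(\iota X)\to\det\widetilde\Phi(\iota X)$ uniformly on $\mathbb R^{3N}$, together with two derivatives. Multiplying by $\prod_ig(x_i)\in H^2$ gives convergence in $H^2$. ∎

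### C.2 From Sobolev errors to variance

Let $\psi$ be the normalized ground state, chosen real.

**Lemma C.1.** For all small $\varepsilon$,
$$c\,\mathcal R_{\mathcal A}(\psi,C\varepsilon)-\varepsilon^2\le\mathcal V_{\mathcal A}(\varepsilon)\le C\,\mathcal R_{\mathcal A}(\psi,c\varepsilon).$$

*Proof.* Put $\mathsf H'=\mathsf H-E_0$. The form norm and graph norm of $\mathsf H'$ are equivalent to the $H^1$ and $H^2$ norms. Because of the spectral gap, every $u\in\mathcal H^2$ orthogonal to $\psi$ therefore satisfies
$$\langle u,\mathsf H'u\rangle\ge c\|u\|_{H^1}^2,\qquad\|\mathsf H'u\|_2^2\ge c\|u\|_{H^2}^2.$$
Let $\Psi\in\mathcal A$ be normalized, with $E(\Psi)<E_0+\varepsilon$. Write $\Psi=\alpha\psi+u$ with $u\perp\psi$. Then $\|u\|_{H^1}^2\le C\varepsilon$, and $|\alpha|^2\ge1/2$ for small $\varepsilon$. Since $\Psi/\alpha=\psi+u/\alpha$ lies in $\mathcal A$, we get $2\|u\|_{H^2}^2\ge\mathcal R_{\mathcal A}(\psi,C\varepsilon)$. The lower bound now follows from
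$$\operatorname{Var}(\Psi)=\|\mathsf H'u\|_2^2-(E(\Psi)-E_0)^2.$$

Conversely, let $\Psi=\psi+u\in\mathcal A$ with $\|u\|_{H^1}$ small, so that $\|\Psi\|_2\ge1/2$. Since $\mathsf H'\psi=0$,
$$E(\Psi)-E_0\le4\langle u,\mathsf H'u\rangle\le C\|u\|_{H^1}^2,\qquad\operatorname{Var}(\Psi)\le4\|\mathsf H'u\|_2^2\le C\|u\|_{H^2}^2.$$
This gives the upper bound. ∎

The proof uses only that $\mathcal A$ is closed under scalar multiplication, so it also applies to network orbitals. Theorem 4.3(1) follows from the lemma and the upper bounds in Theorems 3.4 and 4.2.

### C.3 Proof of Theorem 4.3(2)

By Lemma C.1 and Proposition 2.4, it suffices to show that the ground state is simple, isolated, and continuous and nonzero near a 2-probe. The restriction of that probe to the equator is a 1-probe. The large-$Z$ limit of the ground state is due to Friesecke and Goddard (2009). We rederive the part that we need.

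**Step 1 (Reduce to a finite matrix).** After rescaling lengths by $Z$ and energies by $Z^2$, the Hamiltonian becomes $\mathsf H_0+Z^{-1}W$. Here $\mathsf H_0$ is a sum of four hydrogen Hamiltonians, and $W=\sum_{i<j}|x_i-x_j|^{-1}$ is nonnegative and $\mathsf H_0$-bounded.

Let $o$ be the normalized hydrogen $1s$ orbital, and let $s,p_1,p_2,p_3$ be the real $2s$ and $2p$ orbitals. Put
$$\omega_a(x,y)=\frac{o(x)a(y)-a(x)o(y)}{\sqrt2},\qquad[ab]=\omega_a(x_1,x_2)\,\omega_b(x_3,x_4).$$
The lowest eigenvalue of $\mathsf H_0$ on antisymmetric functions is $-5/4$, and it is isolated. Its eigenspace has the orthonormal basis $[ab]$, with $a,b\in\{s,p_1,p_2,p_3\}$.

Let $W_0$ be the compression of $W$ to this space. Suppose that its lowest eigenvalue is simple, with unit eigenvector $\psi_\infty$. Analytic perturbation theory (Kato, 1966, Chapter VII) then shows that the ground state $\psi_Z$ is simple and isolated for large $Z$. It also shows that $\psi_Z\to\psi_\infty$ in $L^2$, for a suitable choice of signs.

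**Step 2 (Find the lowest eigenvector).** Write $(ab|a'b')=\iint a(x)b(x)|x-y|^{-1}a'(y)b'(y)\,dx\,dy$. Expanding the determinants gives
$$\langle[ab],W[a'b']\rangle=\bigl((oo|oo)+h_a+h_b\bigr)\delta_{aa'}\delta_{bb'}+(aa'|bb'),\qquad h_a=2(oo|aa)-(oa|oa).$$
We drop the constant $(oo|oo)$. For distinct $p,p'\in\{p_1,p_2,p_3\}$, the hydrogenic integrals, tabulated by Friesecke and Goddard (2009), are
$$(oo|ss)=\tfrac{17}{81},\quad(os|os)=\tfrac{16}{729},\quad(oo|pp)=\tfrac{59}{243},\quad(op|op)=\tfrac{112}{6561},$$
$$(ss|ss)=\tfrac{77}{512},\quad(ss|pp)=\tfrac{83}{512},\quad(sp|sp)=\tfrac{15}{512},\quad(pp|p'p')=\tfrac{447}{2560},\quad(pp'|pp')=\tfrac{27}{2560}.$$
Thus $h_s=290/729$ and $h_p=3074/6561$. Since $W_0$ commutes with $O(3)$, it preserves the following three subspaces, which together span the eigenspace.

- On the span of the vectors $[sp_k]\pm[p_ks]$, its eigenvalues are $h_s+h_p+\frac{83\pm15}{512}>0.99$.
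- On the traceless combinations of the $[p_jp_k]$, its eigenvalues are $2h_p+\frac{447\pm27}{2560}>1.1$. The two signs correspond to the symmetric and antisymmetric parts, each of which is irreducible.
- On the span of $[ss]$ and $3^{-1/2}\sum_k[p_kp_k]$, its first diagonal entry is $2h_s+\frac{77}{512}<0.95$. Its off-diagonal entry is $\frac{15\sqrt3}{512}\ne0$.

So the lowest eigenvalue is simple, and
$$\psi_\infty=\alpha[ss]+\beta\sum_k[p_kp_k]\qquad\text{with }\beta\ne0.$$

**Step 3 (Evaluate on the probe).** Let $\Gamma(v)=(v,-v,2v,-2v)$ for $v\in S^2$. The orbitals $o$ and $s$ are radial, so $\omega_s(rv,-rv)=0$. Also $o>0$, and $p_k(x)$ is a multiple of $(e_k\cdot x)e^{-|x|/2}$. Hence $\omega_{p_k}(rv,-rv)=q(r)\,e_k\cdot v$, where $q(r)\ne0$ for $r>0$. Therefore
$$\psi_\infty(\Gamma(v))=\beta\,q(1)q(2)\ne0\qquad\text{for all }v\in S^2.$$

Near $\Gamma(S^2)$, no electron meets the nucleus or another electron. There the functions $\psi_Z$ solve elliptic equations whose coefficients are bounded, with all derivatives, uniformly for large $Z$. Interior regularity bounds $\psi_Z$ in $C^1$ on a smaller neighborhood. So the $L^2$ convergence is uniform there, and $\psi_Z$ has no zero near $\Gamma(S^2)$ for large $Z$. Undoing the rescaling maps $\Gamma$ to another 2-probe, which completes the proof. ∎
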